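# MultiSkip: Near-Optimal Bit Cost of Linear Speedup for Highly Smooth Federated Learning in High Dimension with Many or Similar Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

EFSkip achieves linear speedup in the number of clients $n$ under arbitrary data heterogeneity, but its guarantee saves no communication over uncompressed minibatch SGD. We ask how many bits linear speedup requires for nonconvex problems with $L$-smooth local losses and gradient variance $\sigma^2$.

Suppose that the $p$-th derivative of the global loss is Lipschitz, with $p\ge2$. Our method, MultiSkip, finds an $\epsilon$-stationary point in $O\big(\frac{\sigma^2}{n\epsilon^{3+1/p}}+\frac1{\epsilon^2}\big)$ parallel gradient computations. Counting both directions, it exchanges $\tilde O\big(\frac{d}{\epsilon^{1+1/p}}+\frac{d\tau}{\sqrt n\epsilon^2}\big)$ bits per client on average. Here $\tau\le2L$ is the Hessian dissimilarity, and gradient dissimilarity may be unbounded.

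Conversely, let $n$ exceed a constant, let $\epsilon$ be small, and let $d$ exceed $\epsilon^{-1-1/p}$ by a logarithmic factor. Then every protocol with linear speedup sends $\Omega(d/\epsilon^{1+1/p})$ bits per client, however it encodes its messages. The two bounds agree up to logarithms when the noise term dominates the computation and $n\gtrsim\tau^2\epsilon^{-2+2/p}$. For Lipschitz Hessians, the cost in this regime is $\tilde\Theta(d\epsilon^{-3/2})$. Under average smoothness, we obtain matching bounds in the high-dimensional, noise-dominated regime for every $\tau$.

## 1 Introduction

In federated learning, $n$ clients cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x;\xi)].\tag{1}$$

The losses may be nonconvex and the distributions $\mathcal D_i$ may be unrelated. An *$\epsilon$-solution* is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. One wants $n$ clients to find it $n$ times faster than a single machine while exchanging few bits.

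### 1.1 Communication compression and error feedback

Error feedback (Seide et al. 2014) makes biased compressors usable. EF21 (Richtárik, Sokolov, and Fatkhullin 2021) removed its restrictions on heterogeneity. Momentum (Fatkhullin, Tyurin, and Richtárik 2023) and EFSkip (Bao et al. 2025) then added linear speedup. EFSkip matches the computation complexity of uncompressed SGD by spending $s=\log_{1/(1-\delta)}(n+2)$ compressed rounds on each minibatch gradient, where $\delta$ is the compression factor.

**An example.** Take top-$k$ sparsification with $\delta=k/d\le1/2$. Then $sk\ge\frac d2\ln(n+2)$. The guarantee therefore charges each client at least a constant fraction of a dense vector at each of order $\epsilon^{-2}$ model updates, as uncompressed minibatch SGD does.

Known lower bounds do not settle what is necessary.

- Huang et al. (2022) treat zero-respecting methods with a worst-case compressor.
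- Tyurin et al. (2024) and Tyurin (2025, 2026) treat zero-respecting methods with random sparsification. The last of these papers names general compressors and algorithms as an open direction.
- Bit lower bounds are known for mean estimation (Zhang et al. 2013; Braverman et al. 2016) and quadratic objectives (Korhonen and Alistarh 2021; Kim 2026). They do not capture the long sequence of estimation problems that a nonconvex objective can pose.

### 1.2 Smoothness, data heterogeneity and linear speedup

Linear speedup should be measured against the best sequential rate, which depends on smoothness.

- With a Lipschitz Hessian, the rate is $\sigma^2\epsilon^{-7/2}$ (Cutkosky and Mehta 2020; Arjevani et al. 2020).
- With a Lipschitz $p$-th derivative, the exponent becomes $3+1/p$ (He 2024).
- Under average smoothness, which Bao et al. assume for their decentralized method, the rate is $\sigma\epsilon^{-3}$ (Arjevani et al. 2023).

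For Lipschitz Hessians, running the method of Patitucci, Jiang, and Mokhtari (2025) with minibatches gives linear speedup with $\epsilon^{-7/4}$ dense vectors per client. This is the best bound we know of. Under average smoothness, DASHA-MVR (Tyurin and Richtárik 2023) reduces the uplink cost by a factor $\sqrt n$, and local methods benefit from similar Hessians (Patel et al. 2022). Begunov and Tyurin (2026) obtain savings in both directions under a different structural assumption, relative to the $\epsilon^{-4}$ rate.

## 2 Contributions

We propose MultiSkip and prove lower bounds that apply to arbitrary protocols. In the regimes of Corollary 1, they give the same rule for all the smoothness classes above:

> At linear speedup, a client exchanges $\tilde\Theta(d)$ bits on average for every $\sigma^2/(n\epsilon^2)$ stochastic gradients that it computes, provided that the clients are sufficiently numerous or similar.

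**Computation complexity.** The noise term of MultiSkip is the optimal sequential rate divided by $n$. It has no logarithmic loss and does not depend on heterogeneity (Theorems 1 and 3).

**Communication complexity.** With a Lipschitz $p$-th derivative and $n\gtrsim\tau^2\epsilon^{-2+2/p}$, a client exchanges $\tilde O(\epsilon^{-1-1/p})$ vectors on average. This is the iteration count of cubic Newton and $p$-th order tensor methods (Nesterov and Polyak 2006; Birgin et al. 2017), although MultiSkip uses only noisy gradients. For $p=2$, the bounds match:

- for identical clients, when $1\lesssim n\lesssim\epsilon^{-7/4}$;
- under arbitrary heterogeneity, when $\epsilon^{-1}\lesssim n\lesssim\epsilon^{-7/4}$.

| Extra smoothness | Result | Computation (leading noise term) | Bits per client |
|---|---|---|---|
| None | EFSkip-SGD | $\frac{\sigma^2}{n\epsilon^4}$ | $\frac d{\epsilon^2}$ (uplink) |
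| $p=2$ | Patitucci et al., with minibatches | $\frac{\sigma^2}{n\epsilon^{7/2}}$ | $\frac d{\epsilon^{7/4}}$ |
| $p=2$ | **Theorem 1** | $\frac{\sigma^2}{n\epsilon^{7/2}}$ | $\frac d{\epsilon^{3/2}}+\min\{\frac d{\epsilon^{7/4}},\frac{d\tau}{\sqrt n\epsilon^2}\}$ |
| $p\ge3$ | **Theorem 1** | $\frac{\sigma^2}{n\epsilon^{3+1/p}}$ | $\frac d{\epsilon^{1+1/p}}+\frac{d\tau}{\sqrt n\epsilon^2}$ |
| $p\ge2$ | **Theorem 3 (lower bound)** | $\frac{\sigma^2}{n\epsilon^{3+1/p}}$ | $\frac d{\epsilon^{1+1/p}}$ |
| Average | DASHA-MVR | $\frac{\sigma}{n\epsilon^3}$ | $\frac d{\sqrt n\epsilon^2}$ (uplink, leading term) |
| Average | **Theorems 1 and 3** | $\frac{\sigma}{n\epsilon^3}$ | $\frac d{\sigma\epsilon}+\frac{d\tau}{\sqrt n\epsilon^2}$ |

*Table 1: Smoothness constants, the initial gap and logarithms in the last column are suppressed. The lower bounds require high dimension.*

Two limitations remain. For $p\ge2$, the bounds need not match when the clients are few and dissimilar. Also, we optimize the average number of bits, not the number of rounds or the load of the busiest link.

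### 2.1 MultiSkip vs. the EFSkip framework

EFSkip has one skipsize, and all clients transmit in every round. MultiSkip uses the skipsizes $1,2,4,\dots$, and assigns short skips to few clients.

Let $r$ be the distance over which a gradient difference can be extrapolated. A difference over distance $\nu r$ can be measured with variance $\nu^2\sigma^2$, so it needs about $\nu^2\sigma^2/\epsilon^2$ samples. A path of length $r$ contains $1/\nu$ such differences, so linear speedup leaves time $\nu\sigma^2/(n\epsilon^2)$ for each. About $n\nu$ clients therefore suffice. Every scale then costs about $n$ messages per distance $r$, and one client handles the finest scales alone.

Several ingredients come from earlier work:

- nested gradient estimators (Zhou, Xu, and Gu 2018);
- extrapolated queries (Cutkosky and Mehta 2020; He 2024);
- modular aggregation (Bonawitz et al. 2019);
- the online-to-nonconvex conversion (Cutkosky, Mehta, and Orabona 2023; Patitucci, Jiang, and Mokhtari 2025), which we use in extragradient form (Nemirovski 2004).

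The new element in the algorithm is the division of clients and time among the scales.

The lower bound builds on hidden chains (Carmon et al. 2020; Arjevani et al. 2023) and Fisher information arguments (Barnes, Han, and Özgür 2020; Aras et al. 2019). We lock each link of the chain with a key of dimension $\Omega(d)$, so that passing it requires solving a fresh distributed estimation problem.

## 3 Preliminaries

Norms are Euclidean or operator norms. The initial point is $0$.

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$. The number $\tau\in[0,2L]$ is a Lipschitz constant of every $\nabla(f_i-f)$.

The choice $\tau=2L$ is always valid, so this assumption allows arbitrary heterogeneity.

**Assumption 2 (Stochastic gradient).** Each $\nabla f_i(x;\xi)$ is unbiased and has variance at most $\sigma^2$, where $\sigma>0$.

We also use one of the next two assumptions. Each defines a radius $r$.

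**Assumption 3 (Higher-order smoothness).** For an integer $p\ge2$, the derivative $\nabla^pf$ of the global loss is $L_p$-Lipschitz. Set $r=(\epsilon/L_p)^{1/p}$.

**Assumption 4 (Average smoothness).** For some $\bar L\ge L$ and all $i,x,y$, we have $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le\bar L^2\|x-y\|^2$. Set $r=\sigma/\bar L$.

Throughout, $\epsilon/L\le r\le\Delta/\epsilon$, which holds for all small $\epsilon$. Define

$$T=\frac{\Delta}{\epsilon r},\qquad U=\frac{\tau\Delta}{\sqrt n\,\epsilon^2},\qquad\kappa=\frac{Lr}\epsilon .$$

Thus $T=\Delta L_p^{1/p}\epsilon^{-1-1/p}$ under Assumption 3, and $T=\Delta\bar L/(\sigma\epsilon)$ under Assumption 4.

Under Assumption 3 with $p=2$, put $K=T\sqrt\kappa=\Delta L^{1/2}L_2^{1/4}\epsilon^{-7/4}$. In all other cases, put $K=T\kappa=L\Delta/\epsilon^2$.

Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $p$. A tilde hides powers of $\log(2nd\kappa T)$.

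**Definition 1 (Protocol).** An $(N,B)$-protocol runs for $N\ge1$ ticks.

- In a tick, each client makes at most one oracle call. It names two points and receives the gradients of one fresh sample at both.
- Before and after each tick, the parties may exchange bits in any number of rounds. At most $nB$ bits are sent in total.
- Public coins and the bits sent so far determine whether a tick or a transmission comes next, and who sends to whom.
- Each bit, each query and the output are arbitrary measurable functions of what their author has seen, including private coins and the problem parameters.

We call $N$ the computation complexity and $B$ the communication complexity. Counting ticks rules out schemes in which clients merely take turns and so save no time.

## 4 MultiSkip for Distributed Setting

Here clients communicate only with a server. Client 1 is the *leader*. It holds the model, and the server relays its requests and sums the replies.

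### 4.1 MultiSkip algorithm

**Gradient differences.** Let $0<h=\|y-x\|\le r$. Under Assumption 3, let $\phi_0,\dots,\phi_{p-1}$ be the Lagrange basis for the nodes $t_k=k/(p-1)$. With independent samples $\xi_k$, define

$$\mathcal E_i(x,y)=\sum_{k=0}^{p-1}\big(\phi_k(h/r)-\phi_k(0)\big)\,\nabla f_i\Big(x+t_k\frac rh(y-x);\xi_k\Big).$$

Under Assumption 4, define $\mathcal E_i(x,y)=\nabla f_i(y;\xi)-\nabla f_i(x;\xi)$. In both cases set $\mathcal E_i(x,x)=0$.

**Parameters.** Let $\theta\in(0,1)$ be a small constant. Let $M=\lfloor\sqrt\kappa\rfloor$ under Assumption 3 with $p=2$, and $M=1$ otherwise. Set

$$\alpha=\theta\epsilon,\quad D=\frac{\alpha M}L,\quad Q=\Big\lceil\frac\Delta{\alpha MD}\Big\rceil,\quad H=2QM,\quad b=\frac{\sigma^2}{n\alpha^2}.$$

Note that $MD\le\theta r$. Let $W=2^J$ be the largest power of two with $WD\le\theta r$, and put $\Lambda=J+1$. For each level $0\le\ell<J$, set

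$$\nu_\ell=\frac{2^\ell}W,\qquad\lambda_\ell=\frac{2^\ell D\tau}\alpha,\qquad w_\ell=\max\{\Lambda^{-1},\sqrt{\nu_\ell}\},$$

$$a_\ell=\Lambda^2n\nu_\ell+\Lambda\lambda_\ell^2,\qquad m_\ell=\min\{n,\lceil a_\ell\rceil\},\qquad b_\ell=\lceil w_\ell\nu_\ell b\rceil .$$

A level is *local* if $a_\ell\le1$. For the encoding, set

$$G=\sqrt{2L\Delta}+LHD,\qquad\iota=\frac\alpha{\Lambda\sqrt d},\qquad P=\Big\lceil\frac{6nG}\iota\Big\rceil .$$

**Algorithm 1: Track** (call number $t=0,\dots,H-1$, with input $z^t$)

1. Round $z^t$ to the nearest point $\tilde z^t$ of $\frac\alpha{L\sqrt d}\mathbb Z^d$.
2. If $W$ divides $t$, the call is an *anchor*. The pool consists of all clients. Each computes the mean $Y_i$ of $\lceil b\rceil$ stochastic gradients at $\tilde z^t$.
3. Otherwise, let $2^\ell$ be the largest power of two dividing $t$. The pool is the leader alone if $\ell$ is local, and otherwise a fresh uniform $m_\ell$-subset drawn with public coins. Each member computes the mean $Y_i$ of $b_\ell$ copies of $\mathcal E_i(\tilde z^{t-2^\ell},\tilde z^t)$.
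4. Each member rounds $Y_i/\iota$ to the nearest integer vector and sends it modulo $P$. The leader represents the sum in $(-P/2,P/2]^d$ and multiplies it by $\iota/|\text{pool}|$, obtaining $\hat Y^t$.
5. Set $\hat g^t=\hat Y^t$ at an anchor, and $\hat g^t=\hat g^{t-2^\ell}+\hat Y^t$ otherwise. Return the projection of $\hat g^t$ onto the ball of radius $G$.

Calls at local levels need no communication. Since only the sum is decoded, the individual gradients may be arbitrarily large.

**Algorithm 2: MultiSkip** (run by the leader)

Let $\mathrm{Proj}$ denote projection onto the ball of radius $D$ about $0$. Start from $x^0=v^1=0$. For $j=1,\dots,QM$:

1. Set $g'_j=\mathrm{Track}(x^{j-1}+v^j/2)$ and $s^j=\mathrm{Proj}(v^j-g_j'/L)$.
2. Set $y^j=x^{j-1}+s^j/2$ and $g_j=\mathrm{Track}(y^j)$.
3. Set $v^{j+1}=\mathrm{Proj}(v^j-g_j/L)$ and $x^j=x^{j-1}+s^j$.

Split the iterations into $Q$ consecutive blocks of length $M$, with block means $\bar y$ and $\bar g$. Choose uniformly among the $\lceil Q/2\rceil$ blocks with smallest $\|\bar g\|$, and output its $\bar y$.

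### 4.2 Theoretical results of MultiSkip

**Theorem 1.** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 4. For a sufficiently small constant $\theta$, MultiSkip returns an $\epsilon$-solution of (1) at the following costs.*

*i) Communication complexity, counting both directions:*

$$B=O\Big(d\big[T\Lambda^3+\min\{K,\sqrt\Lambda\,U\}\big]\log(2nd\kappa T)\Big),\qquad\Lambda\le\log_2(2\kappa).$$

*ii) Computation complexity:*

$$N=O\Big(\frac{\sigma^2T}{n\epsilon^2}+K\Big).$$

The proof is in Appendix A.

## 5 MultiSkip for Decentralized Setting

Now the clients form a connected graph and there is no server. Requests travel along a breadth-first tree rooted at the leader. Replies are added modulo $P$ on their way back.

**Theorem 2.** *Under the assumptions of Theorem 1, MultiSkip can be run on every connected graph with the same computation complexity.*

*i) Its communication complexity is at most the bound of Theorem 1 times the diameter of the graph.*

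*ii) If $\tau\le\epsilon/r$, the pools can be chosen so that $B=\tilde O(dT)$, independently of the graph.*

The proof is in Appendix A.

## 6 Lower Bounds for Arbitrary Protocols

The next theorem holds even if every party sees every message and the server transmits for free. It therefore applies to both settings above.

**Theorem 3.** *Fix the parameters in Assumptions 1 and 2 and in one of Assumptions 3 and 4. Suppose that an $(N,B)$-protocol returns an $\epsilon$-solution on every instance of this class. Define its speedup as $S=\sigma^2T/(\epsilon^2N)$.*

*i) If $S,T\ge C$ and $d\ge CT\log(2nNT)$, then*

$$S\le Cn\qquad\text{and}\qquad B\ge c\,dT\,\frac Sn .$$

*The hard instances have identical clients.*

*ii) For the class given by Assumption 4, if $n,U\ge C$ and $d\ge CU\log(2nNU)$, then $B\ge c\,dU$.*

The proof is in Appendix B.

Fix a constant $A_0$ at least twice the one in Theorem 1(ii). Say that a protocol has *linear speedup* if $N\le A_0\sigma^2T/(n\epsilon^2)$. Let $B^\star$ be the least communication complexity of a protocol with linear speedup that solves every instance of the class.

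**Corollary 1.** *Suppose that $n,T\ge C$, that $K\le\sigma^2T/(n\epsilon^2)$, and that $d\ge C(T+U)\log(\sigma T/\epsilon)$. Constants may now also depend on $A_0$.*

*i) Under Assumptions 1–3, if $n\ge(\tau r/\epsilon)^2$, then*

$$B^\star=\tilde\Theta\Big(\frac{d\,\Delta L_p^{1/p}}{\epsilon^{1+1/p}}\Big).$$

*ii) Under Assumptions 1, 2 and 4, for every $\tau\in[0,2L]$,*

$$B^\star=\tilde\Theta\Big(\frac{d\,\Delta\bar L}{\sigma\epsilon}+\frac{d\,\Delta\tau}{\sqrt n\,\epsilon^2}\Big).$$

*Proof.* Theorem 1 gives linear speedup with $B=\tilde O(d(T+U))$. The condition in (i) says that $U\le T$.

For the lower bounds, note that $S\ge n/A_0$. Since $nN\le A_0\sigma^2T/\epsilon^2$ and $U\le2K^2$, the logarithms in Theorem 3 are $O(\log(\sigma T/\epsilon))$. Apply Theorem 3(i), and also Theorem 3(ii) when $U>T$. ∎

Theorem 3(i) also shows that extra smoothness is needed for these savings. Taking $p=2$ and $L_2=L^2/\epsilon$ gives $T=L\Delta/\epsilon^2$. Thus, under Assumptions 1 and 2 alone, the cost of EFSkip in Section 1.1 is optimal up to logarithms in the high-dimensional, noise-dominated regime.

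## Appendix A: Proofs of the Upper Bounds

Since $MD\le\theta r$ and $T\ge1$, we have $\Delta/(\alpha MD)\ge1$. For constant $\theta$, this gives

$$HD\le4\Delta/\alpha,\qquad H=O(K),\qquad H/W=O(T),\qquad W\le\kappa.\tag{2}$$

The first input to Track is $0$. Consecutive inputs differ by $(s^j-v^j)/2$ or $(s^j+v^{j+1})/2$, so they are at most $D$ apart. In Lemmas 1–3, the constants do not depend on $\theta$.

**Lemma 1.** *Let $h=\|y-x\|\le r$, $\mu_i=\mathbb E\,\mathcal E_i(x,y)$ and $\mu=\frac1n\sum_i\mu_i$. Then*

$$\|\mu-(\nabla f(y)-\nabla f(x))\|\le\frac{\epsilon h}r,\qquad\|\mu_i-\mu\|\le C\tau h,\qquad\mathbb E\|\mathcal E_i(x,y)-\mu_i\|^2\le\frac{C\sigma^2h^2}{r^2}.$$

*Proof.* Under Assumption 4 this is immediate, because $\bar L=\sigma/r$. Under Assumption 3, take $h>0$ and put $s=h/r$, $u=(y-x)/s$ and $c_k=\phi_k(s)-\phi_k(0)$. Then $\sum_kc_k=0$ and $\sum_k|c_k|\le Cs$. The variance is at most $\sigma^2\sum_kc_k^2$, which gives the third bound. The second follows from

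$$\mu_i-\mu=\sum_kc_k\big[\nabla(f_i-f)(x+t_ku)-\nabla(f_i-f)(x)\big].$$

For the first, let $\Psi(t)=\nabla f(x+tu)$, and let $\hat\Psi$ be its interpolating polynomial at the nodes. Then $\mu=\hat\Psi(s)-\Psi(0)$. The derivative $\Psi^{(p-1)}$ is Lipschitz with constant $L_pr^p=\epsilon$. The interpolation remainder, applied to every scalar projection, gives

$$\|\Psi(s)-\hat\Psi(s)\|\le\frac\epsilon{p!}\prod_k|s-t_k|\le\epsilon s.\qquad∎$$

**Lemma 2.** *Every call satisfies $\mathbb E\|\mathrm{Track}(z^t)-\nabla f(z^t)\|^2\le C\alpha^2$.*

*Proof.* Rounding moves a point by at most $\alpha/(2L)\le D/2$. It therefore suffices to compare the output with $\nabla f(\tilde z^t)$, whose norm is at most $G$. At level $\ell$, the two rounded points are at distance

$$h\le2^{\ell+1}D\le2\nu_\ell\theta r\le r.$$

Let $X^s$ be the target of call $s$. It equals $\nabla f(\tilde z^s)$ at an anchor, and $\nabla f(\tilde z^s)-\nabla f(\tilde z^{s-2^\ell})$ at level $\ell$.

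Unrolling step 5 gives $\hat g^t=\sum_{s\in\mathcal S}\hat Y^s$. The set $\mathcal S$ is deterministic. It contains one anchor and at most one call of each level. The targets telescope, so $\sum_{s\in\mathcal S}X^s=\nabla f(\tilde z^t)$.

Let $\bar Y^s$ be the pool mean of the vectors $Y_i$ after rounding to $\iota\mathbb Z^d$, without modular reduction. Write

$$\bar Y^s-X^s=Z^s+E^s,$$

where $Z^s$ is the unrounded pool mean minus its expectation given all earlier calls. The $Z^s$ are martingale differences.

*Bias.* Rounding contributes at most $\alpha/\Lambda$ to $\|E^s\|$. By Lemma 1, level $\ell$ contributes at most another $2\nu_\ell\alpha$, and a local level another $C\lambda_\ell\alpha$. We have $\sum_\ell\nu_\ell<1$. The numbers $\lambda_\ell$ double with $\ell$ and are at most $1$ on local levels. Hence $\sum_{s\in\mathcal S}\|E^s\|\le C\alpha$.

*Variance.* An anchor has variance at most $\alpha^2$. At every level, $m_\ell\ge n\min\{1,\Lambda^2\nu_\ell\}=n\nu_\ell/w_\ell^2$. The oracle noise therefore contributes at most

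$$\frac{C\sigma^2\nu_\ell^2}{m_\ell b_\ell}\le\frac{Cw_\ell\sigma^2}{nb}=Cw_\ell\alpha^2 .$$

Client sampling adds no variance if the level is local or if $m_\ell=n$. Otherwise it adds at most $C\tau^2h^2/m_\ell\le C\alpha^2/\Lambda$. Since $\sum_\ell w_\ell\le4$, we obtain $\sum_{s\in\mathcal S}\mathbb E\|Z^s\|^2\le C\alpha^2$.

By orthogonality of the $Z^s$, it follows that

$$\mathbb E\Big\|\sum_{s\in\mathcal S}(\bar Y^s-X^s)\Big\|^2\le C\alpha^2,\qquad\sum_{s\in\mathcal S}\mathbb E\|\bar Y^s-X^s\|^2\le C\alpha^2.\tag{3}$$

*Decoding.* We have $\|X^s\|\le2G$. If $\|\bar Y^s-X^s\|<G$, every coordinate of the integer sum has magnitude below $3nG/\iota\le P/2$, and so $\hat Y^s=\bar Y^s$. By (3) and Markov's inequality, the probability that some call in $\mathcal S$ is decoded incorrectly is at most $C\alpha^2/G^2$.

On that event, the projected output has error at most $2G$. Off that event, projection cannot increase the error, and (3) applies. ∎

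**Lemma 3.** *The output of MultiSkip satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le C\alpha^2$.*

*Proof.* Let $e_j$ be the sum of the norms of the two tracking errors in iteration $j$. By Lemma 2, $\mathbb Ee_j^2\le C\alpha^2$.

Drop the index $j$ and write $v^+=v^{j+1}$. For every $\|u\|\le D$, the two projections give

$$\langle g,v^+-u\rangle\le\tfrac L2\big(\|v-u\|^2-\|v^+-u\|^2-\|v^+-v\|^2\big),$$

$$\langle g',s-v^+\rangle\le\tfrac L2\big(\|v-v^+\|^2-\|s-v^+\|^2-\|s-v\|^2\big).$$

Smoothness gives $\langle g-g',s-v^+\rangle\le\frac L2\|s-v\|\|s-v^+\|+2De$. Adding the three inequalities yields

$$\langle g_j,s^j-u\rangle\le\tfrac L2\big(\|v^j-u\|^2-\|v^{j+1}-u\|^2\big)+2De_j.\tag{4}$$

The midpoint error $f(x^j)-f(x^{j-1})-\langle\nabla f(y^j),s^j\rangle$ is at most $\alpha D$. Indeed, for $M=1$ it is at most $LD^2/4=\alpha D/4$. For $p=2$ it is at most $L_2D^3/24$, and $L_2D^2\le\theta^2\epsilon$. Thus

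$$f(x^j)-f(x^{j-1})\le\langle g_j,s^j\rangle+D(e_j+\alpha).\tag{5}$$

Sum (4) and (5) over one block, choosing $u$ with $\langle\bar g,u\rangle=-D\|\bar g\|$. This gives

$$MD\|\bar g\|\le f(x^{\rm start})-f(x^{\rm end})+2LD^2+D\sum_{j\in\text{block}}(3e_j+\alpha).$$

Now use $LD=\alpha M$ and $QMD\ge\Delta/\alpha$. In every run,

$$\frac1Q\sum_{\text{blocks}}\|\bar g\|\le4\alpha+\frac3{QM}\sum_je_j .$$

The selected block has $\|\bar g\|$ at most twice this average, so its second moment is at most $C\alpha^2$.

Finally, every block satisfies

$$\|\nabla f(\bar y)-\bar g\|\le\alpha+\frac1M\sum_{j\in\text{block}}e_j .$$

This is immediate for $M=1$. For $p=2$, expand the gradients around $\bar y$. The linear terms cancel, and the remainder is at most $L_2(MD)^2/2\le\alpha$. Given the run, each block is selected with probability at most $2/Q$. This error therefore also has second moment at most $C\alpha^2$ at the selected block. ∎

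**Proof of Theorem 1.** Choose $\theta$ so that the bound in Lemma 3 is at most $\epsilon^2$. There are at most $H/2^\ell$ calls of level $\ell$ and at most $H/W+1$ anchors. By (2),

$$N\le C\sum_{\ell<J}\frac H{2^\ell}(w_\ell\nu_\ell b+1)+\Big(\frac HW+1\Big)(b+1)=O(bT+K).$$

A nonlocal call with pool size $m$ transmits at most $6m$ vectors, including those between the leader and the server. On nonlocal levels, $m_\ell\le2\Lambda^2n\nu_\ell+\min\{n,2\Lambda\lambda_\ell^2\}$. The pool sizes of all nonlocal calls therefore add up to at most

$$n\Big(\frac HW+1\Big)+2\Lambda^3n\frac HW+H\sum_{\ell\ge0}\min\{n2^{-\ell},\,2\Lambda\lambda_0^22^\ell\}.$$

The last sum is at most $2n$. Splitting it where its two terms cross shows that it is also at most $4\lambda_0\sqrt{2n\Lambda}$. By (2), $H\lambda_0=O(\tau\Delta/\epsilon^2)$. The number of vectors per client is thus $O(T\Lambda^3+\min\{K,\sqrt\Lambda U\})$.

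Since $G/\alpha=O(\kappa T)$, each coordinate of a rounded point or of a reply takes $O(\log(2nd\kappa T))$ bits. ∎

**Proof of Theorem 2.** The tree paths from the leader to a pool of size $m$ contain at most $m\cdot\mathrm{diam}$ edges. Each edge carries at most three vectors per call. This proves (i).

For (ii), take as the pool the first $m_\ell$ vertices in breadth-first order. They span a subtree with $m_\ell-1$ edges. In Lemma 2, the sampling variance disappears and an additional bias of at most $C\tau h\le C\epsilon h/r\le C\nu_\ell\alpha$ appears. These biases sum to $O(\alpha)$, so Lemmas 2 and 3 still hold. Finally, $U\le T$. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Finding one key

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $g,\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,I_k)$ vectors, and give client $i$ the input $X_i=\gamma g+\xi_i$. The clients run a deterministic protocol with a public transcript $\Pi$ of at most $\beta$ bits. Each client then lists at most $m\ge1$ vectors in the unit ball, as a function of $(X_i,\Pi)$. Suppose that*

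$$\gamma^2\le c_0,\qquad\ln(2nm)\le c_0k,\qquad\gamma^2\min\{\beta,nk\}\le c_0k .$$

*Then the probability that some listed $w$ has $\langle g,w\rangle>0.1\sqrt k$ is at most $0.1$.*

*Proof.* The inputs producing a transcript $\pi$ form a product set $\prod_iA_i^\pi$. Discard transcripts of probability zero. Put

$$P_i(\pi|g)=\Pr(X_i\in A_i^\pi\mid g),\qquad P(\pi|g)=\prod_iP_i(\pi|g),\qquad P(\pi)=\mathbb E_gP(\pi|g).$$

These are positive and smooth in $g$.

*The transcript carries little information.* Let $\mu_i=\mathbb E[\xi_i\mid g,\Pi]$. Differentiating the Gaussian density gives $\nabla_g\ln P(\Pi|g)=\gamma\sum_i\mu_i$. Given $(g,\Pi)$, the $\xi_i$ remain independent. Hence $\mathbb E\langle\mu_i,\mu_l\rangle=\mathbb E\langle\xi_i,\xi_l\rangle=0$ for $i\ne l$.

By Jensen's inequality,

$$e^{\|\mu_i\|^2}\le\mathbb E\big[e^{\langle\mu_i,\xi_i\rangle}\mid g,\Pi\big]\le\frac{e^{\|\mu_i\|^2/2}}{P_i(\Pi|g)}.$$

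There are at most $2^\beta$ transcripts, so $\sum_i\mathbb E\|\mu_i\|^2\le2\,\mathbb E\ln\frac1{P(\Pi|g)}\le2\beta$. This sum is also at most $nk$.

The Gaussian logarithmic Sobolev inequality (Gross 1975) states that, for smooth positive $\phi$ and a standard Gaussian argument,

$$\mathbb E\Big[\phi\ln\frac\phi{\mathbb E\phi}\Big]\le\frac12\,\mathbb E\frac{\|\nabla\phi\|^2}\phi .$$

Apply it to each $P(\pi|\cdot)$ and sum over $\pi$. The mutual information satisfies

$$I(g;\Pi)\le\frac{\gamma^2}2\sum_i\mathbb E\|\mu_i\|^2\le c_0k .$$

*No client's own input is enough.* Let $\eta=10^{-3}$, and define

$$V_0=\frac{P(\Pi|g)}{P(\Pi)},\qquad V_i=\frac{P_i(\Pi|0)}{P_i(\Pi|g)},\qquad V_i'=e^{\gamma\langle\xi_i,g\rangle+\gamma^2\|g\|^2/2}.$$

We bound the probability that any of these exceeds $e^{\eta k}$.

- Since $\mathbb E[1/V_0]=1$, we have $\mathbb E(\ln V_0)_+\le c_0k+1$. Thus $\Pr(V_0>e^{\eta k})\le(c_0k+1)/(\eta k)$.
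- The numbers $P_i(\pi|0)\prod_{l\ne i}P_l(\pi|g)$ sum to one over $\pi$. Hence $\mathbb EV_i=1$ and $\Pr(V_i>e^{\eta k})\le e^{-\eta k}$.
- Except with probability $(n+1)e^{-k/2}$, all of $\|g\|,\|\xi_1\|,\dots,\|\xi_n\|$ are at most $2\sqrt k$. For small $c_0$, this implies $V_i'\le e^{\eta k}$ for all $i$.

Fix $i$ and consider the following reference law. Draw $\Pi$ from $P(\cdot)$. Draw $X_i$ from $\mathcal N(0,I_k)$ conditioned on $A_i^\Pi$. Draw $g\sim\mathcal N(0,I_k)$ independently.

The true law of $(g,\Pi,X_i)$ has density $V_0V_iV_i'$ with respect to this law. Under the reference law, client $i$ succeeds with probability at most $me^{-k/200}$. The total success probability is therefore at most

$$\frac{c_0k+1}{\eta k}+ne^{-\eta k}+(n+1)e^{-k/2}+nm\,e^{3\eta k-k/200}.$$

Since $k\ge\ln(2nm)/c_0$, this is at most $0.1$ for small $c_0$. ∎

### B.2 The hard function

Write $x=(x_1,\dots,x_R,y)$ with $x_j\in\mathbb R^q$ and $y\in\mathbb R^k$. Stage $j$ has a unit *password* $v_j\in\mathbb R^q$, a *key* $u_j\in\mathbb R^k$ and a *hint* $h_j\in\mathbb R^k$. Entering the earlier passwords exposes the hint, and aligning $y$ with the key exposes the password.

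Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.2,\infty)$. Let $\psi(z)=\int_0^z\chi$ and $\varphi(w)=w/\sqrt{1+\|w\|^2}$. With $s_0=0$, define

$$z_j=\langle v_j,\varphi(x_j)\rangle,\quad o_j=(1-\chi(z_j-0.1))^2,\quad s_j=\sum_{l\le j}o_l,\quad\vartheta_j=\chi(s_j)-\chi(s_{j-1}).$$

The weights $\vartheta_j$ are nonnegative and sum to at most one. Let $A=2\cdot10^8$, let $A'$ be a large absolute constant, and set

$$F(x;h)=\frac{\|x\|^2}2-A'\sum_{j=1}^R\psi(z_j)-2A\sum_{j=1}^R\vartheta_j\Big[\langle h_j,\varphi(y)\rangle+(1+z_j)\,\chi(\langle u_j,\varphi(y)\rangle)\Big].\tag{6}$$

Under Assumption 4, read $p=2$ in what follows.

**Lemma 5 (Smoothness).** *Suppose that all $\|u_j\|\le2$. For $2\le m\le p+1$, we have $\|\nabla^mF(\cdot;h)\|\le C(1+\max_j\|h_j\|)$. Moreover, $F$ is affine in $h$, and the first two derivatives of $F(\cdot;h)-F(\cdot;h')$ have norm at most $C\max_j\|h_j-h_j'\|$.*

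*Proof.* Derivatives are symmetric tensors, so it suffices to bound the directional derivatives $\partial^m$ along a unit vector $e=(e_1,\dots,e_R,e_y)$. Those of $\varphi$ are bounded independently of dimension, since any line lies in a two-dimensional subspace. For $m\ge2$, the first sum in (6) contributes at most $C\sum_j\|e_j\|^m\le C$.

We claim that

$$\sum_j|\partial^m\vartheta_j|\le C\qquad(0\le m\le p+1).\tag{7}$$

Put $\omega_j=o_j+\|e_j\|^2$. We have $|\partial o_j|\le C\sqrt{o_j}\,\|e_j\|$, and $|\partial^mo_j|\le C\|e_j\|^2$ for $m\ge2$. Thus $|\partial^mo_j|\le C\omega_j$ for all $0\le m\le p+1$.

Let $j^*$ be the largest $j\le R$ with $s_{j-1}\le1$. For $j>j^*$, the weight $\vartheta_j$ vanishes near $x$. Also, $\sum_{j\le j^*}\omega_j\le3$. The vectors $\mathbf s_j=(s_j,\partial s_j,\dots,\partial^ms_j)$ with $j\le j^*$ therefore lie in a bounded set, and $\|\mathbf s_j-\mathbf s_{j-1}\|\le C\omega_j$.

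By the chain rule, $\partial^m\chi(s_j)$ is a fixed smooth function of $\mathbf s_j$. Hence $|\partial^m\vartheta_j|\le C\omega_j$, which proves (7). Both claims now follow from (7) and the Leibniz rule. ∎

**Lemma 6 (Large gradient).** *Suppose that $0.9\le\|u_j\|\le1.1$ and $\|h_j-u_j\|\le0.1$ for all $j$. Then $F(0;h)-\inf F(\cdot;h)\le CR$, and $\|\nabla F(x;h)\|>1$ whenever $z_R\le0.1$.*

*Proof.* The first claim follows from $F(0;h)=0$ and $F\ge-CR$. For the second, we use the implication

$$\|a\|\ge A\ \text{ and }\ \|w-\nabla\varphi(w)a\|\le1\quad\Longrightarrow\quad\Big\|\varphi(w)-\frac a{\|a\|}\Big\|\le0.03.\tag{8}$$

To prove it, put $t=(1+\|w\|^2)^{-1/2}$. The symmetric matrix $\nabla\varphi(w)$ has eigenvalue $t^3$ along $w$, and eigenvalue $t$ on the orthogonal complement. Multiplying by the contraction $t^3\nabla\varphi(w)^{-1}$ gives $\|w-t^3a\|\le1$.

Therefore $A\le(1+\|w\|^2)^{3/2}(1+\|w\|)$, which forces $\|w\|\ge100$. The unit vectors along $w$ and $a$ are then within $0.02$ of each other. Since $\|\varphi(w)\|\ge0.99$, (8) follows.

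Now suppose that $\|\nabla F\|\le1$ and $z_R\le0.1$. We can write $\nabla_{x_j}F=x_j-\nabla\varphi(x_j)\,b_jv_j$, where $b_j$ is the partial derivative of $\|x\|^2/2-F$ with respect to $z_j$.

The brackets in (6) have magnitude at most $4$ and are nondecreasing in $z_j$. Moreover, $\sum_l|\partial\vartheta_l/\partial z_j|$ is bounded by an absolute constant, because $(s_l)$ is monotone and $\chi'$ has bounded variation. For large $A'$, it follows that $z_j\ge0.2$ implies $b_j\ge A$. Then (8) gives $z_j\ge0.97$.

Hence no $z_j$ lies in $[0.2,0.3]$, and all the weights are locally constant. The only nonzero weight is $\vartheta_j=1$, where $j$ is the first index with $z_j<0.2$. Consequently

$$\nabla_yF=y-\nabla\varphi(y)a,\qquad a=2A(h_j+\zeta u_j)\quad\text{for some }\zeta\ge0 .$$

Here $\|a\|\ge1.6A$, and the unit vectors along $a$ and $u_j$ are within $0.23$ of each other. By (8), $\langle u_j,\varphi(y)\rangle\ge0.9\cdot0.74>0.2$. Thus $b_j\ge2A$, and (8) gives $z_j\ge0.97$. This is a contradiction. ∎

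**Locality.** Define $F^{[j]}$ from (6) as follows:

- keep only the terms with index $l<j$ in the first sum;
- keep only the terms with index $l\le j$ in the second sum;
- replace $\vartheta_j$ by $1-\chi(s_{j-1})$.

Define $F_0^{[j]}$ by also deleting $(1+z_j)\chi(\langle u_j,\varphi(y)\rangle)$. Then $F^{[j]}$ involves no data of later stages, and $F_0^{[j]}$ involves stage $j$ only through $h_j$. The definition of $\chi$ gives

$$z_l\le0.1\text{ for all }l\ge j\ \Longrightarrow\ \nabla F=\nabla F^{[j]},\tag{9}$$

$$\langle u_j,\varphi(y)\rangle\le0.1\ \Longrightarrow\ \nabla F^{[j]}=\nabla F_0^{[j]}.\tag{10}$$

### B.3 Proof of Theorem 3

**The instance for (i).** Choose

$$\lambda=C_1r,\qquad\varsigma=c_1\sigma/\epsilon,\qquad R=\lfloor c_2T\rfloor,\qquad q=\lceil200\ln(40n(N+1)R)\rceil,\qquad k=d-Rq .$$

The hypotheses give $R\ge c_2T/2$ and $k\ge d/2$. Draw independently $u_j\sim\mathcal N(0,I_k/k)$ and $v_j$ uniform on $\{\pm q^{-1/2}\}^q$.

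A sample consists of independent vectors $\xi_j\sim\mathcal N(0,\varsigma^2I_k/k)$ for $j\le R$. Every client has

$$f_i(x;\xi)=2\epsilon\lambda\,F(x/\lambda;\,u+\xi).$$

Since $F$ is affine in the hints, $f_i=f=2\epsilon\lambda F(\cdot/\lambda;u)$ and the oracle is unbiased.

Call the instance *valid* if all $\|u_j\|\in[0.9,1.1]$. By Gaussian concentration, this has probability at least $0.95$. Also, $\mathbb E\max_j\|\xi_j\|^2\le C\varsigma^2$ because $\ln R\le k$. For a valid instance, Lemmas 5 and 6 give the following bounds.

| Quantity | Upper bound |
|---|---|
| Smoothness constant | $C\epsilon/\lambda$ |
| Lipschitz constant of $\nabla^pf$ | $C\epsilon/\lambda^p$ |
| Variance | $C\epsilon^2\varsigma^2$ |
| Average smoothness constant | $C\epsilon(1+\varsigma)/\lambda$ |
| Initial gap | $C\epsilon\lambda R$ |

Recall that $r\ge\epsilon/L$, and that $\sigma=r\bar L\ge\epsilon$ under Assumption 4. Take $c_1$ small, $C_1$ large, and then $c_2$ small. Every valid instance then belongs to the required class. From now on, we measure queries in the coordinates $x/\lambda$.

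**An idealized run.** Treat the output as a query in tick $N+1$. If the server produces it, any client can reproduce it once all coins are fixed.

Divide the run into phases $1,\dots,R$. During phase $j$, answer all calls using $F^{[j]}$ in place of $F$. End the phase after the first tick containing a query with $\langle u_j,\varphi(y)\rangle>0.1$. Stop if phase $R$ ends.

By (10), the queries of phases $1,\dots,l$ do not depend on $v_l$. There are at most $2n(N+1)$ of them. By Hoeffding's inequality, each has $z_l>0.1$ with probability at most $e^{-q/200}$. Hence, with probability at least $0.95$, every query of every phase $j$ has $z_l\le0.1$ for all $l\ge j$.

On this event, (9) shows by induction that the real and idealized runs agree until the latter stops. If the idealized run does not finish all its phases, the real output therefore has $z_R\le0.1$.

**Each phase is expensive.** Put $m=\lfloor4(N+1)/R\rfloor$ and $\beta=4nB/R$. Call a phase *cheap* if it is completed within $m$ ticks and $\beta$ bits. We show that phase $j$ is cheap with probability at most $0.1$. This is trivial if $m=0$, so let $m\ge1$.

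Condition on all coins, all passwords, and all keys and hints of stages other than $j$. This fixes the idealized run up to the start of phase $j$. If that phase never starts, there is nothing to prove.

Each client's next $m$ hints for stage $j$ equal $u_j$ plus independent Gaussian noise. Condition also on their deviations from that client's mean hint. These deviations are independent of $u_j$ and of the means. After rescaling, the means are the inputs of Lemma 4, with

$$g=\sqrt k\,u_j,\qquad\gamma^2=m/\varsigma^2\le C/S .$$

Continue the run using $F_0^{[j]}$, and cut it off before it exceeds $m$ ticks or $\beta$ bits. Each client can compute its own oracle answers from its input. The server's messages are determined by the clients' bits. This continuation is thus a deterministic protocol as in Lemma 4, in which each client lists the vectors $\varphi(y)$ of at most $2m$ queries.

By (10), it makes the same queries as phase $j$, up to the cutoff or the end of that phase. If phase $j$ is cheap, it therefore succeeds in the sense of Lemma 4.

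Suppose that the conclusion of (i) fails, so that $S>Cn$ or $nB<c\,dTS$. In either case, $\gamma^2\min\{\beta,nk\}\le c_0k$. The other hypotheses of Lemma 4 follow from the lower bounds on $S$ and $d$. This proves the claim.

**Conclusion of (i).** If all phases finish, at least $R/2$ of them are cheap. By Markov's inequality, this has probability at most $0.2$.

With probability at least $0.7$, the instance is therefore valid and the output has $z_R\le0.1$. Lemma 6 then gives $\|\nabla f(\hat x)\|>2\epsilon$. Some valid instance thus has $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon^2$, a contradiction.

**Part (ii).** Use a noiseless oracle, and set

$$\lambda=C_1\sqrt n\,\epsilon/\tau,\qquad R=\lfloor c_2U\rfloor,\qquad\varsigma=\sqrt n/20 .$$

Define $q$, $k$, the keys and the passwords as before. Give client $i$ the permanent hints $h^i_j=u_j+\xi^i_j$, with independent $\xi_j^i\sim\mathcal N(0,\varsigma^2I_k/k)$. Let $f_i=2\epsilon\lambda F(\cdot/\lambda;h^i)$. The global loss then corresponds to the mean hints.

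Validity now also requires $\|\xi_j^i\|\le2\varsigma$ and $\|\frac1n\sum_i\xi^i_j\|\le0.1$ for all $i$ and $j$. It still has probability at least $0.95$. For large $C_1$, Lemma 5 makes every $f_i$ smooth with constant $\tau/2\le L$, so each $\nabla(f_i-f)$ is $\tau$-Lipschitz. For small $c_2$, Lemma 6 bounds the initial gap by $\Delta$. Valid instances thus satisfy Assumptions 1, 2 and 4.

Repeat the phase argument, with $h_j^i$ as the input of client $i$ in phase $j$. Now $\gamma^2=400/n\le c_0$ and $\gamma^2\beta=1600B/R$. If $B<c\,dU$, Lemma 4 applies and gives the same contradiction. ∎
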